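# ONE INEQUALITY FOR CERTIFIED SELECTIVE EVALUATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The ABC panel accepts an automated grade only when a panel of LLM judges is confident enough. Its main theorem bounds, with high probability, the error rate of the accepted grades. The standard proof needs two probabilistic arguments: a conditional binomial law with stochastic monotonicity for prompts with one response, and a supermartingale maximal inequality for prompts with several. We prove the full theorem from one deterministic inequality, which both tests satisfy by a telescoping sum. The only expectation to compute is that of a product of independent variables. The form of the inequality is due to Zhu and Duchi (2026), and its betting case is classical. Our contribution is a short verification of the binomial case, in which Pascal's rule handles both the random number of accepted grades and the composite null.

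## 1 INTRODUCTION

An LLM judge is cheap to run but sometimes disagrees with a human grader. Selective evaluation keeps the confident grades and sends the others to a person. The ABC panel (Anonymous, 2026), hereafter ABC, chooses its confidence threshold by testing a list of candidates on held-out human grades.

Suppose Bea audits such a system and is handed the following claim:

> *The chance that this procedure deploys a rule whose accepted grades have error rate above ε is at most δ.*

To check it from first principles, she has three obstacles to clear. First, the binomial test uses a random number of trials, since only accepted grades count. Second, that test is computed at error rate exactly ε but must be valid at every larger rate. Third, when responses share a prompt, ABC switches to a test based on the running maximum of a bettor's wealth. The standard proof uses a separate tool for each obstacle: conditioning, coupling, and optional stopping.

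In this paper, we replace the three tools by the inequality

$$\mathbb I\{p\le a\}\ \le\ a+\sum_t b_t\,(\varepsilon A_t-E_t).$$

Here $A_t$ and $E_t$ count the accepted grades and the accepted errors of prompt $t$, and the weight $b_t\ge0$ depends only on the other prompts. For an unsafe rule each summand has nonpositive mean, so the test rejects with probability at most $a$.

This proves ABC's Theorem 2, and hence its Theorem 1, with the same tests, assumptions, and constants. The proof is in Supplement A and invokes no result from the works we cite.

## 2 RELATED WORK

Fixed-sequence testing comes from clinical trials (Bauer, 1991; Maurer et al., 1995). Learn then Test applies it to risk control (Angelopoulos et al., 2025). Exact binomial bounds were used for selective classification by Geifman & El-Yaniv (2017), and for LLM judges by Jung et al. (2025) and Badshah et al. (2026a). These guarantees rest on the binomial law of the errors within the accepted sample. Badshah et al. (2026b) work with the linearized loss $E-\varepsilon A$, as ABC does. We retain that loss and the fixed-sequence argument, but do not derive the conditional law.

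Betting tests (Shafer, 2021; Waudby-Smith & Ramdas, 2024) are justified by the inequality of Ville (1939). Such maximal inequalities have known deterministic proofs (Acciaio et al., 2013; Gushchin, 2014), and our betting case is one of them. Following the probability that a test will eventually reject is also an established idea (Lan et al., 1982; Koning & van Meer, 2025). For a fixed number of coin tosses, the resulting recursion is that of Pascal's problem of points and of binomial option replication (Cox et al., 1979). We adapt it to a random number of tosses.

The closest work is that of Zhu & Duchi (2026), who establish validity of p-values through pointwise inequalities with leave-one-out weights. We take this device from them. Their Theorem 4.2 concerns a generalized binomial test for arbitrary nonnegative data. Applied to $1+(\varepsilon A_t-E_t)/(1-\varepsilon)$, its proof already yields weights for our binomial case. Those weights are minima of two integrals, and their verification orders ratios of the integrals and differentiates in the level. Orabona (2026) interprets such weights as bets and, for binary data, obtains them as the smaller of two recursively defined sequences. Our weight is a single binomial probability, verified by one identity. We have not seen this verification used for selective risk.

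## 3 THE CERTIFICATE

### 3.1 OVERVIEW

Let $\mathcal T$ denote the training data and all data-independent randomization. It determines a score $\eta$, thresholds $\tau_1>\dots>\tau_L$, a starting index $l_0$, a target $\varepsilon\in(0,1)$, and the number $n$ and order of the certification prompts. Fix $\delta\in(0,1)$.

Given $\mathcal T$, the certification prompts are i.i.d. from a law $P$. Each has at most $K_{\max}$ graded responses, which may depend on one another in any way.

Candidate $l$ assigns the grade $\mathbb I\{\eta>0\}$ and accepts it if $|\eta|\ge\tau_l$. On prompt $t$ it accepts $A_{t,l}$ grades, of which $E_{t,l}$ are wrong. These are integers with $0\le E_{t,l}\le A_{t,l}\le K_{\max}$. Define

$$D_{t,l}=\varepsilon A_{t,l}-E_{t,l},\qquad \vartheta_l=-\mathbb E_P D_{t,l},\qquad \pi_l=\frac{\mathbb E_P E_{t,l}}{\mathbb E_P A_{t,l}}.$$

The selective risk $\pi_l$ is defined when its denominator is positive. The null hypothesis for candidate $l$ is $\vartheta_l\ge0$. We drop $l$ when discussing a single candidate.

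### 3.2 THE TWO TESTS

**One response per prompt.** For integers $m\ge0$ and $j$, put

$$f_m(j)=\binom mj\varepsilon^j(1-\varepsilon)^{m-j},\qquad F_m(j)=\sum_{i\le j}f_m(i),$$

with $f_m(j)=0$ outside $0\le j\le m$. In particular, $F_0(j)=\mathbb I\{j\ge0\}$. If $K_{\max}=1$, ABC uses the p-value of Clopper & Pearson (1934),

$$p=F_N(W),\qquad N=\sum_{t=1}^nA_t,\qquad W=\sum_{t=1}^nE_t. \tag{1}$$

**Several responses per prompt.** If $K_{\max}>1$, ABC uses

$$p=\Big(\max_{0\le t\le n}\mathcal K_t\Big)^{-1},\qquad \mathcal K_t=\prod_{u=1}^t\Big(1+\frac{\lambda_uD_u}{K_{\max}}\Big),\qquad \mathcal K_0=1. \tag{2}$$

We allow any stake $\lambda_u\in[0,1/(1-\varepsilon)]$ determined by $\mathcal T$ and the counts of the prompts before $u$. This includes ABC's stake, which is capped at $0.75/(1-\varepsilon)$. Since $D_u\ge-(1-\varepsilon)K_{\max}$, every $\mathcal K_t$ is nonnegative.

The following property of the two tests involves no sampling assumption.

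**Lemma 1 (Pointwise bound).** *Fix $\mathcal T$ and $a\in(0,1)$, and let $p$ be given by (1) or (2). There are functions $b_1,\dots,b_n\ge0$ of the counts, with $b_t$ not depending on $(A_t,E_t)$, such that every possible sequence of counts satisfies*

$$\mathbb I\{p\le a\}\le a+\sum_{t=1}^n b_tD_t. \tag{3}$$

### 3.3 CERTIFICATION

ABC moves through the candidates from $l_0$ onward for as long as each test rejects. The rejected set is therefore

$$\widehat{\mathcal R}=\{l\in\{l_0,\dots,L\}:\ p_{l_0}\le\delta,\dots,p_l\le\delta\}.$$

If this set is nonempty, ABC deploys $\widehat\tau=\tau_{\widehat l}$ with $\widehat l=\max\widehat{\mathcal R}$. Otherwise it sets $\widehat\tau=\infty$ and accepts nothing.

**Theorem 1 (Theorems 1 and 2 of ABC).** *For every $K_{\max}\ge1$,*

$$\mathbb P\{\exists\,l\in\widehat{\mathcal R}:\ \vartheta_l\ge0\mid\mathcal T\}\le\delta \tag{4}$$

*and*

$$\mathbb P\{\widehat\tau<\infty,\ \pi_{\widehat l}>\varepsilon\mid\mathcal T\}\le\delta. \tag{5}$$

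*The same bounds hold unconditionally.*

## 4 COMPARISON OF PROOFS

The simplest earlier proof known to us is the standard one, written out in ABC's Supplements C.2 and C.3. Table 1 lists what each proof must establish.

**Table 1:** Steps in the two proofs. Both use the critical value of the binomial test.

| Task | Standard proof | This proof |
|---|---|---|
| Random number of trials | Derive the error law given the accepted count, then average | Telescope Pascal's rule |
| Error rates above ε | Compare binomial laws by coupling | No further step |
| Maximum of the wealth | Verify a supermartingale, then apply optional stopping | Telescope the wealth |
| Validity of the p-values | A different probabilistic argument for each test | $\mathbb E(b_tD_t)=\mathbb Eb_t\,\mathbb ED_t$ for both |
| Choice of threshold | First true null | First true null |

The saving is that the binomial test needs no probability theory of its own. We never identify the distribution of a statistic, and the only binomial parameter that appears is ε. Once $\mathcal T$ is fixed, no further conditioning occurs.

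## 5 SCOPE AND LIMITATIONS

Bea now has two finite sums and one expectation to check. The proof is simpler in that it uses fewer and more elementary facts, and one argument serves both tests. If the conditional binomial law, stochastic monotonicity, and Ville's inequality are all quoted without proof, the standard argument is no longer than ours. We do not shorten the fixed-sequence step. The guarantee is ABC's, and it gives no lower bound on how many grades are accepted.

## 6 AI DISCLOSURE

An AI system developed and wrote this paper. The proofs have not been machine-checked.

# SUPPLEMENTARY MATERIAL

## A THEORY

### A.1 PROOF OF LEMMA 1

*Binomial test.* Pascal's rule gives

$$F_{m+1}(j)=(1-\varepsilon)F_m(j)+\varepsilon F_m(j-1)=F_m(j)-\varepsilon f_m(j).$$

Since also $F_m(j-1)=F_m(j)-f_m(j)$, we have

$$F_m(j-y)-F_{m+x}(j)=(\varepsilon x-y)f_m(j)\qquad\text{for }x,y\in\{0,1\}. \tag{6}$$

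Let $k(m)\in\{-1,\dots,m-1\}$ be the largest integer at which $F_m$ is at most $a$. Put

$$N_t=\sum_{u>t}A_u,\qquad W_t=\sum_{u\le t}E_u,\qquad H_t=F_{N_t}\big(k(N)-W_t\big).$$

Then $H_0=F_N(k(N))\le a$ and $H_n=\mathbb I\{W\le k(N)\}=\mathbb I\{p\le a\}$. By (6) with $m=N_t$, $j=k(N)-W_{t-1}$, and $(x,y)=(A_t,E_t)$,

$$H_t-H_{t-1}=D_t\,f_{N_t}\big(k(N)-W_{t-1}\big)=b_tD_t,$$

where

$$b_t=f_{N_t}\Big(k\big(1+\textstyle\sum_{u\ne t}A_u\big)-W_{t-1}\Big)\ge0.$$

The second equality holds because either $A_t=1$, so that $N=1+\sum_{u\ne t}A_u$, or $A_t=0$, so that $D_t=0$. The formula for $b_t$ does not involve prompt $t$. Summing over $t$ gives (3).

*Betting test.* Put

$$b_t=\frac{a\lambda_t\mathcal K_{t-1}}{K_{\max}}\;\mathbb I\Big\{\max_{u<t}\mathcal K_u<1/a\Big\}\ge0,$$

which involves only the prompts before $t$. Let $s$ be the first index with $\mathcal K_s\ge1/a$, or $n$ if there is none. Then $b_tD_t=a(\mathcal K_t-\mathcal K_{t-1})$ for $t\le s$, and $b_t=0$ for $t>s$. The right side of (3) is thus $a\mathcal K_s$. This is always nonnegative, and it is at least one when $p\le a$. □

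### A.2 PROOF OF THEOREM 1 AND ITS SCOPE

Work given $\mathcal T$. The counts take finitely many values, so all expectations below are finite. In (3), $b_t$ and $D_t$ are functions of disjoint sets of prompts and are therefore independent. For a candidate with $\vartheta_l\ge0$ and any $a\in(0,1)$, taking expectations gives

$$\mathbb P(p_l\le a)\le a-\vartheta_l\sum_{t=1}^n\mathbb Eb_t\le a. \tag{7}$$

Let $l^*$ be the smallest $l\ge l_0$ with $\vartheta_l\ge0$. If there is none, the event in (4) is empty. Otherwise $l^*$ is fixed by $P$ and $\mathcal T$, and that event requires $p_{l^*}\le\delta$. So (7) proves (4).

A candidate with $\mathbb E_PA_{t,l}=0$ has all $D_{t,l}=0$ almost surely, so by (3) it is almost surely not rejected. The risk of a deployed candidate is therefore defined. If it exceeds ε, then $\vartheta_{\widehat l}>0$, because $\vartheta_l=(\pi_l-\varepsilon)\,\mathbb E_PA_{t,l}$. Hence (4) implies (5). Averaging over $\mathcal T$ gives the unconditional bounds. □

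**Remark 1 (What the sampling model contributes).** Inequality (7) also proves ABC's Lemmas 1 and 2. Its conclusion needs only that each $D_t$ have nonpositive mean given $\mathcal T$ and the other prompts, which is the form of null studied by Zhu & Duchi (2026). In particular, it holds for independent prompts with different laws, provided each law satisfies the null.

**Remark 2 (Why the weights look ahead).** The binomial weights use the acceptance indicators of later prompts. In general, no weights based only on earlier prompts can satisfy (3).

To see this, take $n=3$ and $\varepsilon=a=1/2$, and let a fresh fair coin decide whether each accepted grade is wrong. Accept the first grade, and accept the other two only if the first is wrong. Each $D_t$ has mean zero given the past, so such weights would imply $\mathbb P(p\le1/2)\le1/2$. But $F_1(0)=F_3(1)=1/2$, which gives

$$\mathbb P(p\le1/2)=\tfrac12+\tfrac12\cdot\tfrac14=\tfrac58.$$

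Allowing each weight to use all the other prompts is what lets one inequality cover both tests.
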